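# Hidden fixation in estimation of distribution algorithms which learn their structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity in an EDA is usually measured one variable at a time. Such measures cannot see that two variables have become copies of each other while both still vary. We ask whether structure learning produces this hidden fixation by itself on a flat landscape, and how heavily edges must be penalized to prevent it. We answer for EDAs which fit a forest to $N$ samples of $L\le N^{O(1)}$ bits by penalized maximum likelihood. There is a sharp threshold at a penalty of $\ln N+4\ln L-\ln\ln N$ per edge, measured against twice the log-likelihood. Above it, with high probability, hidden fixation never occurs. Below it, two variables become exact copies or complements while the trace of the covariance matrix has barely changed. In particular, the Bayesian information criterion (BIC) needs a population exponential in $L^4$ to prevent hidden fixation.

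## 1 Introduction

An estimation of distribution algorithm (EDA) repeatedly fits a probability model to a population and draws a new population from the model. The sampling errors of one generation become parameters of the next, so diversity is lost even without selection. Shapiro [1] measured this loss by the trace of the empirical covariance matrix, whose expectation on a flat landscape shrinks by a factor $1-1/N$ per generation.

Near the end of [1] there is an example of what the trace misses. A chain model may generate only $0101\ldots$ and $1010\ldots$, although every frequency is $1/2$. That model is constructed by hand. Would an EDA ever arrive at this kind of fixation on its own? On a flat landscape there are no dependencies to discover, and one might expect a consistent model selection criterion to keep the variables essentially independent.

Earlier work does not seem to address this question. The sharpest results on genetic drift in EDAs concern independent variables [2, 3]. Rates of collapse under repeated maximum likelihood fitting are known for fixed model families [4]. It is classical that drift correlates loci whose linkage is given in advance [5]. Spurious edges in EDAs, and heavier penalties as a remedy, have been studied in relation to selection and population sizing [6, 7]. Consistency theorems for penalized structure learning [8, 9] concern one sample from a fixed distribution. In an EDA, however, a false edge becomes a true edge of the distribution which generates the next sample.

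This paper proves two matching results for EDAs which learn a forest. The first gives a penalty which prevents hidden fixation for the whole run. The second shows that an appreciably smaller penalty produces the fixation of Shapiro's example, on some pair of variables, early in the run. To leading order, a penalty of $4\ln L$ avoids false edges in one generation, and a union bound over the run asks for $2\ln N+4\ln L$. The threshold lies halfway between these. BIC falls below it unless the population is vastly larger than the search space.

## 2 Estimation of distribution algorithms which learn a forest

The search space is $\{0,1\}^L$. A *table* is a probability distribution $P$ of two bits. Let $p,q$ be the probabilities that the bits equal 1, let $\pi$ be the product distribution with these marginals, and let $K$ denote relative entropy. Define
$$D=P(1,1)-pq,\quad w=p(1-p)q(1-q),\quad Z=D\sqrt{N/w},\quad G=2NK(P\|\pi),\tag{1}$$
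with $Z=0$ if $w=0$. Thus $Z/\sqrt N$ is the correlation coefficient. In a population, each pair $e$ of variables has an empirical table, and $G_e$ is twice the log-likelihood gained by joining the pair. One pair is *heavier* than another if its $G$ is larger.

### 2.1 The Forest-EDA

As in [1], selection on a flat landscape is absorbed into sampling.

**Definition 1.** *The Forest-EDA with penalty $\lambda\ge0$ starts from $N$ independent uniform vectors and repeats the following for $t=0,1,\ldots$*

1. *Call a pair significant if $G_e>\lambda$. Choose a forest $F_t$ of significant pairs maximizing $\sum_{e\in F_t}(G_e-\lambda)$, breaking ties by any rule.*
2. *Let $Q_t$ be the maximum likelihood model with structure $F_t$.*
3. *Draw population $t+1$ as $N$ independent samples from $Q_t$.*

This is an SML-EDA in the sense of [1]. The case $\lambda=0$ gives the Chow–Liu model [10] used in dependency-tree EDAs [11]. The case $\lambda=\ln N$ is BIC [12]. We take $F_{-1}$ to be empty and $Q_{-1}$ to be uniform.

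We use two standard facts.

**Fact 1.** $Q_t$ reproduces the frequency of every variable and the table of every edge of $F_t$. Different components are independent. Within a component, correlations multiply along paths.

**Fact 2.** A significant pair which is strictly heaviest across a cut belongs to $F_t$. A pair which is strictly lightest on a cycle does not. If a variable belongs to a significant pair, then one of its heaviest pairs is in $F_t$.

By Fact 1, each frequency $p_i(t)$ is a Wright–Fisher chain: given the past, $Np_i(t+1)$ is binomial with parameters $N$ and $p_i(t)$. So the trace $v_t=\sum_ip_i(t)(1-p_i(t))$ obeys Shapiro's law for every $\lambda$. Hoeffding's martingale inequality gives
$$\operatorname{prob}\Big(\max_{t\le T}|p_i(t)-\tfrac12|\ge y\Big)\le 2e^{-2y^2N/(T+1)}.\tag{2}$$

## 3 Hidden fixation on a flat fitness landscape

**Definition 2.** *A model has hidden fixation if its support is smaller than the product of the supports of its variables. Two variables are locked in a population if neither is constant and they either agree in every vector or disagree in every vector.*

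The behavior of the algorithm is governed by
$$\alpha=\operatorname{prob}(\chi^2_1>\lambda),\qquad \mu=L^2\alpha\sqrt N.\tag{3}$$
Informally, about $L^2\alpha$ false edges appear in each of about $N$ generations. The statistic $Z$ of each then makes a random walk with unit steps, and reaches order $\sqrt N$ before the edge is dropped with probability about $N^{-1/2}$. This is the scaling of a sticky random walk [13]. A proof must also deal with edges which displace one another and with variables close to fixation.

Throughout, $N\to\infty$ and $2\le L\le N^\kappa$ for an arbitrary fixed $\kappa$. We write $\ell=\ln N$. The letters $c,C$ denote positive constants which may depend on $\kappa$. "With high probability" means with probability tending to 1.

The first lemma describes one generation.

**Lemma 1.** *Let $\hat P$ be the empirical table of $N$ independent draws from $P$. Mark its statistics with hats, and put $R=2NK(\hat P\|P)$. Then $\mathbb E\hat D=(1-1/N)D$, and the following hold.*

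*(a) $\operatorname{prob}(R\ge x)\le C(1+x)^3e^{-x/2}$ for $x\ge0$.*

*(b) If $D\hat D\le0$, then $\hat G\le R$. If $D=0$, the bound in (a) holds for $\hat G$ even conditionally on the $N$ values of the first bit.*

*(c) If $\ln(P/\pi)\le b$, then $\hat G-G\le(1+2b)R+C\sqrt{(1+b)GR}$. If $|\ln(P/\pi)|\le b$, the same bound holds for $|\hat G-G|$.*

*(d) Suppose $|D|\le w/2$ and $Nw\ge N^{1/30}$. Then $G=Z^2(1+O(|D|/w))$ and $\operatorname{Var}\hat D=\Theta(w/N)$. When $R=O(\ell)$, we have $\hat D-D=O(\sqrt{w\ell/N})$ and $\hat p-p=O(\sqrt{p(1-p)\ell/N})$.*

*(e) Suppose also $|Z|\le\ell^3$. On an enlarged probability space there is a standard normal $\xi$ such that, when $R=O(\ell)$,*
$$\hat Z=Z+\xi+O(N^{-c}),\qquad \hat G^{1/2}=|\hat Z|+O(N^{-c}).$$

*Proof.* The formula for $\mathbb E\hat D$ is the usual bias of a sample covariance.

(a) The chain rule splits $R/2$ into three terms: one for the first bit, and one for the second bit given each value of the first. By Chernoff's binomial bound, each conditionally exceeds $y$ with probability at most $2e^{-y}$. Hence $\mathbb Ee^{\theta R/2}\le(2/(1-\theta))^3$ for $0\le\theta<1$. Take $\theta=x/(1+x)$.

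(b) The segment from $P$ to $\hat P$ contains a product table $P'$. By convexity $K(\hat P\|P')\le K(\hat P\|P)$, and $\hat G/2N$ is the minimum of $K(\hat P\|\cdot)$ over products. If $D=0$, then $\hat G/2$ is at most the sum of the last two terms in (a).

(c) Write $K=R/2N$. For $f\le b$ and $0<\theta\le1/b$, the variational formula for relative entropy gives $\sum(\hat P-P)f\le K/\theta+\theta\mathbb E_Pf^2$, because $e^y\le1+y+y^2$ for $y\le1$. Therefore
$$\textstyle\sum(\hat P-P)f\le2\sqrt{K\,\mathbb E_Pf^2}+2bK.\tag{4}$$
Take $f=\ln(P/\pi)$. The inequality $r\ln^2r\le C(1+\ln^+r)(r\ln r-r+1)$ gives $\mathbb E_Pf^2\le C(1+b)G/N$. Moreover, $\hat G/2N$ equals $\sum\hat Pf+K$ minus the relative entropies of the two marginals, each of which lies in $[0,K]$. Apply (4) to $f$, and for the second claim also to $-f$.

(d) The first claim is Taylor's formula, since $|P/\pi-1|\le|D|/w$. Next,
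$$\hat D=\bar Y-(\hat p-p)(\hat q-q),\tag{5}$$
where $\bar Y$ is the sample mean of $Y=(x_1-p)(x_2-q)$. Here $\mathbb EY=D$ and $\mathbb EY^2=w+(1-2p)(1-2q)D$. The last term of (5) has second moment $O(w/N^2)$. This gives the variance, and (4) gives the other bounds.

(e) We use Feller's form of Cramér's theorem [14]. If independent centered summands have total variance 1 and are bounded by $\delta$, then the tails of their sum at $\pm x$ are $1+O(\delta(1+x^3))$ times the normal tails, for $0\le x\le c\delta^{-1/3}$. This applies to the standardized $\bar Y$ with $\delta=O(N^{-1/60})$. Take $\xi$ to be its randomized normal quantile transform, and use (5) and (d). □

Fix $C_0$ so that $\operatorname{prob}(R>C_0\ell)\le N^{-A}$, where $A$ is large in terms of $\kappa$. We call events of such small probability *negligible*. By Shapiro's law, the event that some variable is still unfixed at time $N^2$ is negligible. The statistics estimated below are bounded by powers of $N$ independent of $A$, so negligible events do not affect the estimates. We therefore assume that $R\le C_0\ell$ for all pairs and generations.

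If $\lambda\le C_0\ell$, parts (a) and (b) show that a pair which is independent in the model satisfies
$$\operatorname{prob}(\text{the pair becomes significant})\le C\ell^4\alpha,\tag{6}$$
even given the sampled values of one of its variables.

Two more elementary facts will be needed.

**Fact 3.** A walk with standard normal steps, started at $x\in[1,B]$, exceeds $B$ before becoming negative with probability $\Theta(x/B)$. If $B\le2\ell^2$, it does one or the other within $\ell^6$ steps, outside a negligible event.

**Fact 4.** A binomial variable with mean $\nu\ge1/2$ and success probability at most $1/2$ differs from $\nu$ by at least $\sqrt\nu/2$ with probability at least $c$. This is the Paley–Zygmund inequality.

The second lemma follows an edge over many generations. Complementing one bit if necessary, we take its covariance to be positive.

**Lemma 2.** *Let a table be repeatedly resampled from itself, starting with $D_0>0$ and $Nw_0\ge N^{1/25}$. Put*
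$$X_t=D_t\sqrt{N/w_0},\qquad U_t=\sqrt N\max\left\{\frac{|p_t-p_0|}{\sqrt{p_0(1-p_0)}},\frac{|q_t-q_0|}{\sqrt{q_0(1-q_0)}}\right\}.$$
*Let $x=X_0+\ell$ and $x\le B\le B'\le\sqrt{Nw_0}/10$. Let $\tau$ be the first time that $X_t\le0$, $X_t\ge B$ or $U_t\ge B'$. In the last two cases say that the table escapes. For $x^2\le T\le\infty$:*

*(a) $\mathbb E\min(\tau,T)\le Cx\min(B,\sqrt T)$.*

*(b) The probability of escape by time $T$ is at most $Cx\min(B,\sqrt T)/B^2$. Also $\operatorname{prob}(U_\tau\ge B')\le CxB/B'^2$.*

*(c) The expected number of $t<\tau$ with $X_t\le\ell$ is at most $C\ell^2$.*

*Proof.* Lemma 1(d) applies before $\tau$. So $X$ is a supermartingale whose steps have variance $\Theta(1)$ and size $O(\sqrt\ell)$.

The quantity $(2B-X)^2$ has drift at least $c$ and stays below $(2B+\ell)^2$. Hence $\mathbb E\tau\le CxB$. If $\sqrt T<B$, apply this with $\sqrt T$ in place of $B$, and note that $X$ reaches $\sqrt T$ with probability at most $x/\sqrt T$. This proves (a).

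The squares of $X$ and of the two rescaled frequency changes have drift at most $C$. So (b) follows from (a) and Markov's inequality.

Finally, $(2\ell-X)_+^2$ stays below $9\ell^2$ and has nonnegative drift. Its drift is at least $c$ when $X\le\ell$. This proves (c). □

## 4 A penalty which prevents hidden fixation

**Theorem 1.** *If $\mu\to0$, then with high probability no model in the entire run has hidden fixation.*

The theorem permits nearly $\sqrt N$ false edges to appear. We prove that all of them disappear while they are still weak. An edge between two almost fixed variables has the least distance to travel, so the first step is to show that such pairs are uncommon.

**Lemma 3.** *Suppose that in every generation the model reproduces the frequencies of a given pair and has $|D|\le w/2$ on that pair. Then*
$$\sum_t\mathbb E\big[w(t)^{-5/9};\,w(t)>0\big]\le CN.$$

*Proof.* First consider one frequency, and put $u_t=p_t(1-p_t)$. For fixed $0<\beta<1$ and $u_t>0$,
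$$\mathbb E[u_{t+1}^\beta\mid p_t]\le u_t^\beta-cu_t^{\beta-1}/N.$$
For $p_t\in[\frac14,\frac34]$ this is Jensen's inequality. Otherwise use Fact 4 and $r^\beta\le1+\beta(r-1)-c\min\{(r-1)^2,1\}$ with $r=u_{t+1}/u_t$. Thus, from any starting point,
$$\sum_t\mathbb E[u_t^{\beta-1};\,u_t>0]\le CNu_0^\beta.\tag{7}$$
In particular, the expected fixation time is at most $CNu_0^\beta$. Writing $\phi_t(y)=\operatorname{prob}(0<u_t\le y)$, we also obtain $\sum_t\phi_t(y)\le CNy^{0.99}$.

We claim that $\phi_t(y)\le Cy^{1/5}$ for every $t$. We may assume $1/(2N)\le y\le1/8$. By (7), a chain with $u_t\le y$ fixes within $s=\lceil CNy^{0.9}\rceil$ more steps with probability at least $1/2$. So $\phi_t(y)$ is at most twice the probability of fixation during $(t,t+s]$.

Couple chains started at $p_0$ and $p_s$ monotonically. Their difference is again a Wright–Fisher chain, and $\mathbb E|p_s-p_0|\le\sqrt{s/N}$. By (7), they have failed to meet after $t$ steps with probability at most $C(s/N)^{0.45}(1+N/t)$. Hence $\phi_t(y)\le Cy^{2/5}(1+N/t)$. Chebyshev's inequality also gives $\phi_t(y)\le C(t+1)/N$, and the claim follows.

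To pass to two variables we use hypercontractivity, in the sense of [15]. If $|D|\le w/2$ and $f,g\ge0$, then
$$\mathbb E[f(x_1)g(x_2)]\le\|f\|_{8/7}\|g\|_{8/7}.\tag{8}$$
To see this, normalize $\mathbb Ef=\mathbb Eg=1$, and put $a=\frac12\mathbb E|f-1|$ and $b=\frac12\mathbb E|g-1|$. The left side is at most $1+ab/2$. The inequalities of Jensen and Pinsker give $\ln\|f\|_{8/7}\ge\frac18\mathbb Ef\ln f\ge a^2/4$, and likewise for $g$.

Inequality (8) extends to a whole sample by applying it to one vector at a time. It then extends over generations by backward induction, because each frequency has its own fixed transition kernel. So the two variances lie in $(0,y]$ and $(0,z]$ at time $t$ with probability at most $(\phi_t(y)\phi_t(z))^{7/8}$.

Our two bounds on $\phi$ give $\sum_t\phi_t(y)^{7/4}\le CNy^{1.14}$. By Cauchy–Schwarz, the joint probabilities sum over $t$ to at most $CN(yz)^{0.57}$. Since $0.57>5/9$, summing over dyadic $y,z$ finishes the proof. □

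The second step follows all edges at once. A *birth* occurs when a pair enters the forest, or stays in it with the sign of $D$ reversed. The edge is *alive* until it leaves the forest or changes sign.

Fix a small $\epsilon>0$. To each birth attach the notion of escape in Lemma 2, with $B=B'=\epsilon\sqrt{Nw_0}$. Call a birth *rare* if $Nw<N^{1/20}$ in the model which generated it. Let $\sigma$ be the first time that a rare birth occurs or an edge alive in the preceding generation escapes.

**Lemma 4.** *Suppose $\mu\le\ell^3$ and $\lambda\le C_0\ell$. If $\epsilon$ is small enough in terms of $\kappa$, then $\operatorname{prob}(\sigma<\infty)\le C\mu+o(1)$. For $\sqrt N\le T\le N$,*
$$\operatorname{prob}(\sigma\le T)\le C\mu(T/N)^{3/2}+o(1),\qquad \mathbb E\sum_{t<\min(\sigma,T)}|F_t|\le(C\mu+o(1))T.$$

*Proof.* Before $\sigma$, every edge has $|D|\le2\epsilon w$. (For newborn edges this follows inductively from the bound on $Z$ below.) By Fact 1, so does every pair in the model. Also, if the path joining a pair $e$ has at least two edges, the model has $|Z_e|\le\epsilon|Z_f|$ for every edge $f$ on that path. We count only births generated by models before $\sigma$. Lemma 3 applies to these, as one sees by using the empty forest from $\sigma$ onwards.

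*Probability of a birth.* Call a birth *primary* if it joins different components of the preceding forest, and *secondary* otherwise. Primary births obey (6). By Lemma 1(b), so do changes of sign, and by Lemma 1(d) these require the edge to have $X\le\ell$.

In the remaining case the new pair $e$ was joined by a longer path. By Fact 2, $\hat G_f\le\hat G_e$ for some $f$ on the path. Lemma 1(c), with $b=3\epsilon$, shows that sampling changes $\sqrt G$ by at most $C\sqrt\ell$. Since the model has $G_e\le2\epsilon^2G_f$, this forces $G_f\le C\ell$ and $G_e\le C\epsilon^2\ell$. Lemma 1(c) then gives $\hat G_e\le R+C\epsilon\ell$. These constants do not depend on $\epsilon$.

So, for small $\epsilon$, each possible birth has conditional probability at most $\alpha N^{1/100}$. Secondary births occur only when some living edge has $X\le\ell$. Every birth which is not rare starts with $|Z|=O(\sqrt\ell)$.

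*Rare births.* By Lemma 3, their expected number is at most
$$CL^2\alpha N^{1/100}\cdot N\cdot N^{-(19/20)(5/9)}=o(1).$$

*Secondary births.* Let $n_1,n_2$ be the expected numbers of primary and secondary births. By Lemma 3 both are finite, and (6) gives $n_1\le C\ell^7\sqrt N$. Lemma 2(c) gives
$$n_2\le L^2\alpha N^{1/100}\cdot C\ell^2(n_1+n_2).$$
Thus $n_2\le C\ell^{12}N^{1/100}$. By Lemma 2, each secondary birth which is not rare escapes with probability $O(\ell N^{-1/40})$, and lives on average for $O(\ell\sqrt T)$ generations before time $T$. These births contribute $o(1)$ escapes and $o(T)$ to the sum of $|F_t|$.

*Primary births.* Fix a generation and a pair in different components with $Nw\ge N^{1/20}$. By Lemma 1(e), the signed statistic $Z$ of the resulting edge follows a Gaussian walk, to within $O(N^{-c})$, until the edge dies or $|Z|$ reaches $\ell^2$. This takes at most $\ell^6$ steps, during which $U=O(\ell^7)$ and there is no escape. While the edge lives, $Z$ keeps its sign and $|Z|\ge\sqrt\lambda-O(N^{-c})$. By Fact 3, the probability of being born and reaching $\ell^2$ is at most
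$$C\ell^{-2}\,\mathbb E\big[|\xi|-\sqrt\lambda+2;\ |\xi|\ge\sqrt\lambda-O(N^{-c})\big]\le C\alpha\ell^{-2}.$$

Restart Lemma 2 at that moment, with $x=O(\ell^2)$. Use the boundary $B/2$ to bound escape, and $2B$ to bound the lifetime. The chosen pair and generation then contribute at most $C\alpha\sqrt T$ to the expected sum of $|F_t|$. They produce an escape within $T$ steps with probability at most
$$C\alpha\min\big\{(Nw)^{-1/2},\ \sqrt T/(Nw)\big\}.\tag{9}$$
Summing the first contribution gives $CL^2\alpha T^{3/2}\le C\mu T$. Summing (9) with $T=\infty$ gives $C\mu$, by Lemma 3.

For finite $T$, the terms with $w\ge1/100$ sum to at most $C\mu(T/N)^{3/2}$. For the others, Hölder's inequality, Lemma 3 and (2) give
$$\sum_{t\le T}\mathbb E\big[w^{-1/2};\,0<w<\tfrac1{100},\ t<\sigma\big]\le(CN)^{9/10}\big(CTe^{-cN/T}\big)^{1/10}\le CN(T/N)^{3/2},$$
which yields the same bound. □

**Proof of Theorem 1**

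*Proof.* If $\lambda>C_0\ell$, every forest is empty, by Lemma 1(b). Otherwise Lemma 4 gives $\sigma=\infty$ with high probability. Then every edge always has $|D|\le2\epsilon w$, so all four entries of its table are positive. A forest model with this property has no hidden fixation. □

## 5 Locking under smaller penalties

**Theorem 2.** *Suppose $L\to\infty$ and $\mu\to\infty$, and fix $\theta>0$. With high probability there is a generation $t\le\theta N$ in which two variables are locked, both their frequencies are within $\theta$ of $1/2$, and $v_t\ge(1-\theta)v_0$.*

The proof has three steps. We first find many weak edges. We then show that some pair becomes almost locked. Finally, we show that an almost locked variable becomes exactly locked.

Note that $\mu\to\infty$ implies $\lambda\le C_0\ell$. Fix $0<\eta\le1/20$, and put
$$m=\min(\mu,\ln^2L),\qquad T=\lfloor Nm^{-3/4}\rfloor=o(N).$$
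A *seed* is an edge of some $F_t$, $t\le2T$, with both frequencies within $\eta/3$ of $1/2$ and $\ell^2\le|Z|\le2\sqrt N/\ln L$. Its *weight* is $|Z|/\sqrt N$. A *supply* is a rule which marks seeds as they occur, using the history and independent coins. It may mark a pair again only after the pair has left the forest.

**Lemma 5.** *There are two supplies such that the larger of their total weights tends to infinity in probability.*

*Proof.* Call a variable *central* if its frequency is within $\eta/4$ of $1/2$. Call a generation *open* if at least $L/4$ variables are central and isolated in the forest. We first show that, with high probability, either $T/2$ generations before $T$ are open or the first supply succeeds.

*The case $\mu\le\ln^2L$.* Lemma 4 gives $\operatorname{prob}(\sigma\le T)\le C\mu^{-1/8}+o(1)$. It also shows that $\sum_{t<T}|F_t|\le LT/8$ with high probability. Then half of these generations have at least $L/2$ isolated variables. By (2) and Markov's inequality, with high probability at most $L/4$ variables cease to be central by time $T$. So $T/2$ generations are open.

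*The case $\mu>\ln^2L$.* By (2), with high probability all variables stay central until $2T$. In this case all estimates are made up to the first time that this fails.

Follow $J_i=\max(\lambda,\max_jG_{ij})$ until it reaches $N/\ln^2L$. If $i$ is isolated, $J_i$ cannot decrease. Otherwise a heaviest pair at $i$ is in the forest. The entries of its table are bounded away from zero, so Taylor's formula gives $\mathbb E\hat G=G+1+o(1)$. Thus $J_i$ has drift at least $1/2$.

By data processing, every pair containing $i$ has $G\le J_i$ in the model. Every model table has $P/\pi\le N$. So Lemma 1(c) shows that $\sqrt{J_i}$ rises by at most $C\ell$ in a step. By optional stopping, the expected number of generations in which $i$ is not isolated, before $J_i$ reaches its target, is $O(N/\ln^2L)=o(T)$. With high probability the total over all $i$ is at most $LT/8$.

If fewer than $L/4$ variables reach the target by time $T$, it follows that $T/2$ generations are open. The first supply marks a heaviest edge of each variable when it reaches the target, omitting pairs already marked. If $L/4$ variables reach it, this gives at least $L/8$ seeds, with total weight at least $cL/\ln L$.

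*The second supply.* In an open generation, choose $n\ge2$ central isolated variables. Take $n=2$ if $\alpha\ge m/\sqrt N$. Otherwise take $n^2\alpha=\Theta(m/\sqrt N)$, which is possible since $m\le\mu$.

By Lemma 1(e), each chosen pair becomes significant with probability $(1+o(1))\alpha$. Two given pairs do so together with probability at most $(C\ell^4\alpha)^2$, by the conditional form of (6). Bonferroni's inequality shows that some chosen pair $\{i,j\}$ becomes significant with probability at least $cm/\sqrt N$. If $\mu\le\ln^2L$, we may also require that $\{i,j\}$ form a component by itself, since then $L\ell^8\alpha=o(1)$.

On this event start a *trial*, using a coin to reduce the probability to exactly $cm/\sqrt N$. No attempts are made while a trial is running. The trial lasts at most $\ell^6+1$ generations. It fails if $i$ becomes isolated. It succeeds, and marks a seed, if a heaviest edge at $i$ becomes a seed.

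Put $S=\max_k\sqrt{G_{ik}}$, which starts above $\sqrt\lambda$. While the heaviest edge at $i$ has frequencies within $\eta/3$ of $1/2$, Lemma 1(e) gives
$$S_{t+1}\ge S_t+\xi_t-O(N^{-c}),$$
with independent standard normal $\xi_t$. The condition on the frequencies is automatic if $\mu>\ln^2L$. Otherwise it holds while $\{i,j\}$ remains a component, and by (6) another variable attaches to it during the trial with probability $O(L\ell^{10}\alpha)=o(\ell^{-2})$. Requiring a first step of at least 2 and applying Fact 3, we see that a trial succeeds with conditional probability at least $c\ell^{-2}$.

Trials occupy $o(T)$ generations in expectation. So $T/2$ open generations allow at least $T/4$ attempts, with high probability. By comparison with a binomial variable, these yield at least $cTm/(\ell^2\sqrt N)$ seeds. Their total weight is at least $cm^{1/4}$.

A marked pair contains a variable which was isolated when its trial was attempted, so the condition on repeated marks holds. □

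Let $\zeta$ be the first time that some variables $i,k$ satisfy
$$|p_i-\tfrac12|\le\eta,\qquad |D_{ik}|\ge\tfrac14-2\eta.\tag{10}$$
Until then, other pairs cannot displace a seed. In the next two lemmas, constants may depend on $\eta$.

**Lemma 6.** *Suppose $t<\zeta$, and $e\in F_t$ has both frequencies within $\eta$ of $1/2$ and $|Z_e|\ge\ell^2/4$. Then all entries of its table are at least $\eta$, and $e\in F_{t+1}$ outside a negligible event.*

*Proof.* The entries are at least $(\frac12-\eta)^2-(\frac14-2\eta)\ge\eta$.

Remove $e$, and consider the cut defined by the component of one endpoint. Any other pair $f$ across it is either independent in $Q_t$, or is joined by a path containing $e$ and an adjacent edge $\{i,k\}$ with $i\in e$. In the model, $x_k$ copies (or complements) $x_i$ with probability
$$|D_{ik}|/\big(p_i(1-p_i)\big)\le1-4\eta,$$
and otherwise ignores it. Convexity of mutual information in the channel, together with data processing, gives $G_f\le(1-4\eta)G_e$ in the model.

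By Lemma 1(c), sampling raises $\sqrt{G_f}$ by at most $C\ell$ and lowers $\sqrt{G_e}$ by at most $C\sqrt\ell$. Pinsker's inequality gives $\sqrt{G_e}\ge c\ell^2$. So $e$ remains significant and strictly heaviest across the cut. □

**Lemma 7.** *$\zeta/N\to0$ in probability.*

*Proof.* Fix a small $a>0$, a large integer $W$, and one of the two supplies. Discontinue the supply when its total weight reaches $W$. Let $\mathcal E$ be the event that it does reach $W$ and that $\zeta>2aN$. We show
$$\operatorname{prob}(\mathcal E)\le Ca+C(a)W^{-1/2}+o(1),\tag{11}$$
where $C$ does not depend on $a$ or $W$. The result then follows from Lemma 5, by letting $N\to\infty$, then $W\to\infty$, then $a\to0$.

*Many seeds grow.* Follow each marked seed as in Lemma 2, with $B=a\sqrt N$ and $B'=\eta\sqrt N/3$. Its value $y=X/\sqrt N$ starts at its weight. Freeze $y$ when it falls to half its initial value, when the table escapes, or when the edge leaves the forest. Freeze all values at time $\min(\zeta,\lfloor aN\rfloor)$, or earlier if their sum exceeds $2W$.

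By Lemma 6, leaving the forest is negligible. A seed *matures* if it is frozen with $y\ge a$ and $U<B'$.

The $n_t\le N$ seeds being followed at time $t$ are distinct edges of $F_t$. For an edge $e$, let $Y_e$ be the variable in (5). For either endpoint $i$,
$$\mathbb E[Y_e\mid x_i]=\frac{D_e(x_i-p_i)^2}{p_i(1-p_i)}=O(|D_e|).$$
The Markov property of the forest therefore gives $\operatorname{Cov}(Y_e,Y_f)=O(|D_eD_f|)$ for distinct seeds. So the sum of the increments of their values has conditional variance $O((n_t+W^2)/N)$ and drift $O(W/N)$. Lemma 2(a) gives $\mathbb E\sum_tn_t\le CaWN$. By Doob's inequality, with probability $1-O(a)$ the sum of the values always stays within $W/10$ of the total weight marked so far. In particular it stays below $2W$.

By Lemma 2, a seed of weight $y_0$ is frozen with $U\ge B'$, or is followed until time $\lfloor aN\rfloor$, with probability $O(y_0)$. Its final value is at most $2a$. So with probability $1-O(a)$, such seeds contribute at most $W/10$ to the final sum. The halved seeds contribute at most half the total weight.

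On $\mathcal E$, outside an event of probability $O(a)+o(1)$, mature seeds therefore contribute at least $3W/10$. For small $a$ there are at least $W$ of them.

*One mature seed nearly locks.* The mature seeds need not evolve independently. We use the second-moment method for mixtures of likelihood ratios, familiar from detection theory [16].

For $k\le W$, define a modified law $\operatorname{prob}_k$ of the run. Let $e=\{i,j\}$ be the $k$th seed to mature, if there is one, and take $D_e>0$. From then on, sample from
$$Q_t(\mathbf x)\Big(1+\frac{h_e(\mathbf x)}{a^3N}\Big),\qquad h_e(\mathbf x)=\frac{(-1)^{x_i+x_j}}{Q_t(x_i,x_j)}.\tag{12}$$
Do this for at most $\lceil a^3N\rceil$ generations, and only while $t<\zeta$, $e\in F_t$, $D_e\ge a/10$, and both frequencies are within $\eta$ of $1/2$. By Lemma 6, $|h_e|\le1/\eta$. Also
$$\mathbb E[h_e\mid x_i]=\mathbb E[h_e\mid x_j]=0.\tag{13}$$
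So (12) is a probability distribution. It preserves both frequencies and adds $1/(a^3N)$ to $D_e$.

Let $\Lambda_k$ be the likelihood ratio of $\operatorname{prob}_k$ to the original law. Since $\mathbb Eh_e^2\le4/\eta$, we have $\mathbb E\Lambda_k^2\le\exp(5/(\eta a^3))$. By (13) and the Markov property, $\mathbb Eh_eh_f=0$ for distinct edges of a forest. Two modifications active at the same time concern distinct edges, so $\mathbb E\Lambda_k\Lambda_{k'}=1$ for $k\ne k'$. Hence
$$\mathbb E\Big|\frac1W\sum_{k\le W}\Lambda_k-1\Big|\le C(a)W^{-1/2}.\tag{14}$$

At maturity, $D_e\ge a/5$ and the frequencies are within $\eta/2$ of $1/2$. Under $\operatorname{prob}_k$, the frequencies then have no drift, and $D_e$ has drift at least $1/(2a^3N)$. Their martingale parts have total variance $O(a^3)$, so they stay below $a/10$ in absolute value with probability $1-O(a)$.

On that event, the conditions on $D_e$ and the frequencies do not end the modification. Nor can it last its full length, because $D_e\le1/4$. The edge leaves the forest with probability $o(1)$, by Lemma 6 and the bound on $\mathbb E\Lambda_k^2$. Thus the modification ends because $\zeta$ has occurred, and
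$$\operatorname{prob}_k(\text{at least }W\text{ seeds mature},\ \zeta>2aN)\le Ca+o(1).$$
Averaging over $k$ and applying (14) proves (11). □

**Proof of Theorem 2**

*Proof.* Assume $\theta\le1/10$ and take $\eta\le\theta/2$. At time $\zeta$, the variable $x_i$ in (10) differs from $x_k$, or from its complement, in a fraction at most $5\eta$ of the population. Let
$$\Delta_t=\min_{j\ne i}H(x_i\mid x_j)$$
be its smallest empirical conditional entropy. Fano's inequality gives $\Delta_\zeta\le\delta$, where $\delta$ is the binary entropy of $5\eta$. Follow the run until $\Delta_t=0$, $\Delta_t\ge1/4$ or $|p_i-\frac12|>\theta$.

Before this time, a minimizing pair $\{i,j\}$ has mutual information at least $0.3$. By Fact 2 we can take it to be an edge. If $P$ is its table, then
$$\hat H(x_i\mid x_j)=-\sum_{r,s}\hat P(r,s)\ln P(r\mid s)-\sum_s\hat P(s)\,K\big(\hat P(\cdot\mid s)\,\|\,P(\cdot\mid s)\big).\tag{15}$$
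The first term has mean $\Delta_t$.

Since $\Delta_t>0$, some value $s$ of $x_j$ occurs with both values of $x_i$. Since $H(x_j)\ge0.3$, we have $P(s)\ge c$. With high probability, at least $NP(s)/2$ new vectors have $x_j=s$. Given their number, the count $V$ among them of the conditionally rarer value of $x_i$ is binomial with mean $\nu\ge1/2$. The subtracted sum in (15) is at least $(\sqrt V-\sqrt\nu)^2/N$. By Fact 4, $\Delta_t$ has drift at most $-c/N$, with $c$ independent of $\eta$.

We therefore stop after at most $C\delta N$ generations in expectation. The probability of stopping with $\Delta_t\ge1/4$ is at most $4\delta$. The probability of stopping with $|p_i-\frac12|>\theta$ is at most $C\delta/\theta^2$, by Chebyshev's inequality. In all other cases $\Delta_t=0$, so $x_i$ is a nonconstant function of another variable, and the two are locked. Since $\delta\to0$ as $\eta\to0$, Lemma 7 gives the required lock by time $\theta N$.

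Finally, $L/4-v_t$ is a nonnegative submartingale with mean at most $L(t+1)/4N$. It exceeds $\theta L/4$ by time $\theta'N$ with probability at most $\theta'/\theta+o(1)$. Apply the preceding conclusion with $\theta'$ in place of $\theta$, and let $\theta'\to0$. □

## 6 The minimum population size for BIC and the limits of the results

A lock is inherited by the model whenever the locked pair is significant. Indeed, the pairs within a class of mutually locked variables are strictly heavier than the pairs leaving it, so the forest connects the class by its own pairs. The lock in Theorem 2 is therefore hidden fixation. A locked pair always has $G>2\ln N$. So for $\lambda\le2\ln N$, which includes BIC, the relation between the two variables holds forever.

Since $\alpha=\Theta((1+\lambda)^{-1/2}e^{-\lambda/2})$, the two theorems give the following.

**Corollary 1.** *Let $L\to\infty$ with $L\le N^\kappa$, and put*
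$$\lambda^*=\ln N+4\ln L-\ln\ln N.$$
*The probability that hidden fixation ever occurs tends to 0 if $\lambda-\lambda^*\to\infty$, and to 1 if $\lambda-\lambda^*\to-\infty$. For BIC, it tends to 0 if $\ln N/L^4\to\infty$, and to 1 if $\ln N/L^4\to0$.*

By comparison, BIC already returns the correct empty forest in the first generation, with high probability, when $N\ge L^4$. The extended BIC of [9] has penalty $\ln N+4\gamma\ln L$, with $0\le\gamma\le1$. The choice $\gamma=1$ prevents hidden fixation throughout our range. Every fixed $\gamma<1$ fails when $\ln N=o(L^{4-4\gamma})$, and hence for every polynomial population size.

These results are asymptotic. They concern binary variables, forest models and a flat landscape. We have not determined the limiting probability when $\lambda-\lambda^*$ stays bounded, or the number of variables which eventually lock. Theorem 2 is also not a runtime bound for the Needle problem, since a sufficiently large population finds the needle before drift matters.

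## 7 Conclusions

The fixation which the trace cannot see does arise in ordinary structure-learning EDAs. The law of each frequency is the same for every penalty, yet the models have a sharp threshold between never acquiring a deterministic constraint and acquiring one early in the run. Statistical consistency is not enough to be on the safe side, and eliminating every false edge is more than is needed.

The same question can be asked for larger alphabets and for Bayesian networks with several parents. There an edge carries several parameters, so the one-dimensional walk of Section 3 is replaced by a walk in higher dimension. The critical penalty for those models remains open.
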